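# Undecidability of facial reduction for X-rays of polygonal sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix three or more rational directions in the plane. We prove that no algorithm decides whether a finite union of triangles with rational vertices is determined, among all measurable sets, by its X-rays in these directions. Consequently the smallest closed face of the order interval $0\le x\le 1$ containing the solutions of the X-ray equations cannot be computed from the data, although these are piecewise linear. For three directions we also show that dual attainment in Fermi–Dirac entropy estimation is undecidable, and we give a polygonal set for which facial reduction by integrable multipliers does not reach the smallest face in finitely many steps.

*Subject Classification:* Primary 90C48, 03D35; secondary 44A12, 49K27

*Keywords:* Facial reduction; Constraint qualification; Set of uniqueness; Tomography; Maximum entropy; Undecidability

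## 1. Introduction

Suppose $\ell_1,\dots,\ell_m$ ($m\ge2$) are pairwise independent rational linear forms on the plane. The *X-ray* $A_jx$ of an integrable function $x$ lists its integrals over the lines $\ell_j=t$. Given bounded measurable sets $E\subset S$ and a closed convex function $\phi$ with domain $[0,1]$, consider the reconstruction problem

$$
\text{(XP)}\qquad\begin{cases}\inf & \displaystyle\int_S\phi(x(s))\,ds\\ \text{subject to} & A_jx=A_j\chi_E\quad(j=1,\dots,m),\\ & 0\le x\le 1,\quad x\in L_1(S).\end{cases}
$$

The natural constraint qualification asks for a feasible $x$ with $0<x<1$ a.e. [3]. When it fails, facial reduction [4] restricts $x$ to a face of the order interval. Lewis [15] showed what the smallest closed face containing the feasible region looks like. There are largest subsets $S_0$ and $S_1$ of $S$ on which every feasible function equals 0 and 1 respectively, and the face is obtained by fixing these values. For finitely many constraints he proved that Lagrange multipliers then exist. He computed $S_0$ for a problem with B-spline constraints, and remarked that it may be hard to identify in general.

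The extreme case of this identification problem is much older. We call $E$ a *set of uniqueness* if every measurable set with the same X-rays agrees with $E$ almost everywhere. Lorentz [16] characterized these sets for two directions in 1949. His condition amounts to the sections of $E$ in one direction being nested, which is a finite check when $E$ is *polygonal*, that is, a finite union of triangles with rational vertices. For more general systems of projections, Fishburn, Lagarias, Reeds and Shepp [6] gave a sufficient condition, additivity. Kemperman [13] showed that it is not necessary in general, and Kellerer [12] obtained a nonconstructive characterization by passing to a hull of the space of multipliers. Chapter 2 of [8] surveys the subject.

We shall prove that for every fixed set of $m\ge3$ rational directions, *it is undecidable whether a polygonal set is a set of uniqueness* (Theorem 5.1 and Corollary 5.2). Thus Lorentz's theorem has no effective counterpart beyond two directions. For polygonal $E$ and $S$, no algorithm tests the constraint qualification for (XP), tests whether a given triangle lies in $S_0$, or computes the area of $S_0$ to a given tolerance. For three directions the same construction yields a polygonal set on which facial reduction by integrable multipliers needs infinitely many steps (Theorem 5.3). The sets we construct are disconnected, and we make no claim about convex polygons.

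The closest earlier results concern finite lattice sets. There, deciding uniqueness for three or more directions is NP-hard [9], while the analogues of $S_0$ and $S_1$ can be found by linear programming (see [7]). Our way of placing the pieces of the construction, so that only prescribed triples of lines meet, resembles the reductions in [9] and [5]. Undecidability results for a different marginal problem, on an infinite lattice, appear in [10].

The proof works with the multipliers that expose faces. These must satisfy a functional equation along each edge of $E$ that is not parallel to one of the directions. A checkerboard pattern forces a multiplier to be affine, and with its help the edges can copy, rescale and add monotone functions. That is enough to encode products of matrices.

## 2. Certificates

We identify sets or functions that agree almost everywhere. Write $\varepsilon=2\chi_E-1$, and let $D(E)$ be the set of integrable functions $0\le x\le1$ on the plane with the same X-rays as $\chi_E$. These all vanish outside a fixed parallelogram. A *ridge sum* is a function $\Lambda=\sum_jf_j\circ\ell_j$ with each $f_j$ locally integrable. By Fubini's theorem,

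$$
\int\varepsilon\Lambda\,|x-\chi_E|=\int\Lambda\,(\chi_E-x)=0\qquad(x\in D(E)).\tag{2.1}
$$

We call $E$ *additive* if $\varepsilon\Lambda>0$ a.e. for some ridge sum with bounded $f_j$. In that case (2.1) gives $D(E)=\{\chi_E\}$. The next fact is known (compare [11, 13]).

**Lemma 2.1.** *The set $E$ is a set of uniqueness if and only if $D(E)=\{\chi_E\}$.*

**Proof.** The set $D(E)$ is convex and weakly compact in $L_1$. By the Krein–Milman theorem it suffices to show that its extreme points are characteristic functions.

Suppose $\delta\le x\le1-\delta$ on a set $B$ of positive measure, where $\delta>0$. Choose short vectors $v_j\in\ker\ell_j$ whose $2^m$ subset sums $v_J$ are distinct. By continuity of translation, $\bigcap_J(B-v_J)$ has positive measure. It therefore contains a set $B'$ of positive measure whose translates $B'+v_J$ are disjoint. The function $\sum_J(-1)^{|J|}\chi_{B'+v_J}$ has zero X-rays and vanishes off $B$, so $x$ is not extreme. □

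Until Section 5 we take $m=3$. After rescaling the forms we may suppose that they sum to zero, and use $s_j=\ell_j$ as coordinates:

$$
\Pi=\{s\in\mathbb R^3\mid s_1+s_2+s_3=0\}.
$$

Length on a line $s_j=t$ is measured by either of the other coordinates.

**Lemma 2.2.** *Suppose $\Gamma$ is an open segment on which no coordinate is constant. If, near each point of $\Gamma$, a ridge sum $\Lambda$ is nonnegative a.e. on one side and nonpositive a.e. on the other, then $\Lambda=0$ a.e. on $\Gamma$ with respect to length.*

**Proof.** Fix a short compact subsegment $\Gamma'$ and a vector $v$ transverse to it. Translation is continuous in $L_1(\mathbb R)$, so $\tau\mapsto\Lambda(\cdot+\tau v)$ is continuous into $L_1(\Gamma')$. Its values are nonnegative for almost all small $\tau$ of one sign, and nonpositive for almost all small $\tau$ of the other. Let $\tau\to0$. □

We shall assemble polygonal sets from pieces described in local coordinates.

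**Definition 2.3.** A *network* consists of finitely many *strips* and *cells*. Each strip $I$ has a direction $j(I)\in\{1,2,3\}$ and a bounded open interval $U_I$ with rational endpoints. Each cell is a triple $c=(I_1,I_2,I_3)$ of strips with $j(I_k)=k$, together with a polygonal subset $E_c$ of

$$
W_c=\{s\in\Pi\mid s_k\in U_{I_k}\ (k=1,2,3)\}.
$$

A *multiplier* is a family of functions $\lambda_I\in L_1(U_I)$, and we write $\Lambda_c(s)=\sum_k\lambda_{I_k}(s_k)$. It *respects* $c$ if $\Lambda_c\ge0$ a.e. on $E_c$ and $\Lambda_c\le0$ a.e. on $W_c\setminus E_c$. A multiplier respecting every cell is a *certificate*. A certificate is *strict* if every $\Lambda_c$ is nonzero a.e., and *trivial* if every $\Lambda_c$ is zero.

A strip $I$ is *two-sided* if it belongs to a cell $c$ with the following property: for some $\delta>0$ and almost all $t\in U_I$, the line $s_{j(I)}=t$ meets both $E_c$ and $W_c\setminus E_c$ in length at least $\delta$.

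A *placement* is a choice of integers $n_I$, distinct for distinct strips of the same direction, such that strips $I_1,I_2,I_3$ of directions $1,2,3$ satisfy $n_{I_1}+n_{I_2}+n_{I_3}=0$ exactly when they form a cell. Given a placement, choose an integer $N$ with every $U_I\subset(-N/3,N/3)$, and put $p_c=N(n_{I_1},n_{I_2},n_{I_3})$. The *realization* of the network is the pair of polygonal sets

$$
E=\bigcup_c\,(p_c+E_c),\qquad W=\bigcup_c\,(p_c+W_c).
$$

Let $\Omega_j$ be the disjoint union of the intervals $Nn_I+U_I$ with $j(I)=j$. The choice of $N$ gives

$$
W=\{s\in\Pi\mid s_j\in\Omega_j\ (j=1,2,3)\}.\tag{2.2}
$$

Hence every member of $D(E)$ vanishes off $W$. After translation, multipliers are just the elements $f=(f_1,f_2,f_3)$ of $Y=\bigoplus_jL_1(\Omega_j)$, and the $\Lambda_c$ are the pieces of the corresponding ridge sum $\Lambda$ on $W$. We define a bounded operator $T:Y\to L_1(W)$ by $Tf=\varepsilon\Lambda$.

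The compactness argument below is a one-sided relative of the closed range arguments for ridge functions (see [2]).

**Proposition 2.4.** *Suppose $(E,W)$ is the realization of a network.*

(i) *If there is a bounded strict certificate then $E$ is additive.*

(ii) *If every strip is two-sided and every certificate is trivial then, for some constant $C$,*

$$
\operatorname{dist}(f,\ker T)\le C\,\|(Tf)_-\|_1\qquad(f\in Y),\tag{2.3}
$$

*and there exists $z\in L_\infty(W)$ with zero X-rays and $\varepsilon z\ge1$ on $W$.*

**Proof.** For (i), extend each $f_j$ by a sufficiently negative constant off $\Omega_j$, and use (2.2).

For (ii), choose $\delta$ to serve for all strips. For $t\in\Omega_j$, let $(P^+f)_j(t)$ and $(P^-f)_j(t)$ be the means of $-\sum_{k\ne j}f_k(s_k)$ over the parts of the line $s_j=t$ in $E$ and in $W\setminus E$ respectively. For almost every $t$ these are linear functionals of $f$ with norm at most $1/\delta$. Averaging the inequality $\varepsilon\Lambda\ge-(Tf)_-$ over the two parts gives

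$$
P^+f-\xi\le f\le P^-f+\xi,\qquad\text{where }\xi_j=\delta^{-1}A_j\big((Tf)_-\big).\tag{2.4}
$$

If (2.3) fails, there are $f^n$ with $\operatorname{dist}(f^n,\ker T)=1$, $\|f^n\|\le2$ and $\|(Tf^n)_-\|_1\to0$. By (2.4), $|f^n|\le2/\delta+\xi^n$ with $\|\xi^n\|\to0$. A subsequence therefore converges weakly to some $f$. This limit satisfies $Tf\ge0$, so $Tf=0$ by hypothesis. Now apply (2.4) to $f^n-f$, which has the same $\xi^n$. The functions $P^\pm(f^n-f)$ are uniformly bounded and tend to zero a.e. Thus $\|f^n-f\|\to0$, a contradiction.

By (2.3) there is a constant $C'$ such that the continuous sublinear functional $v\mapsto C'\|v_-\|_1-\int v$ is nonnegative on the range of $T$. By the Hahn–Banach theorem it dominates a continuous linear functional on $L_1(W)$ vanishing on that range. Write this functional as $v\mapsto-\int\varepsilon zv$, with $z\in L_\infty(W)$. Testing on $v\ge0$ gives $\varepsilon z\ge1$. Testing on the range of $T$ gives $\int z\Lambda=0$ for all multipliers, so $z$ has zero X-rays. □

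## 3. Functional equations

Let $U=(-1,1)$. An increasing affine map $\alpha$ with rational coefficients is *admissible* if $\alpha[-1,1]\subset U$. We write $F\equiv G$ when $F-G$ is constant a.e.

**Definition 3.1.** A *system* in unknown functions $F_0,\dots,F_n$ on $U$ is a finite list of equations

$$
F_i\equiv F_j\circ\alpha+F_k\circ\beta,\tag{3.1}
$$

with $\alpha,\beta$ admissible and $i\notin\{j,k\}$. It is *closed* if each of $F_1,\dots,F_n$ is the left side of some equation. A *solution* consists of nondecreasing functions satisfying the equations, with $F_0$ affine. A solution is *strict* if all its functions are bounded and strictly increasing, and *trivial* if all are constant.

An instance of Post's correspondence problem is a list of pairs $(u_l,v_l)$, $l=1,\dots,k$, of nonempty strings in the digits 1 and 2. A *match* is a nonempty word $w=l_1\cdots l_n$ with $u_{l_1}\cdots u_{l_n}=v_{l_1}\cdots v_{l_n}$. No algorithm decides whether an instance has a match [18]. The first step of the next proof is the familiar encoding of this problem by matrices (see [17, 1]).

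**Proposition 3.2.** *From an instance of Post's problem one can compute a closed system which has a strict solution if there is no match, and only trivial solutions if there is a match.*

**Proof.** *Step 1: matrices.* For a word $w$, let $a$ and $b$ be the two concatenated strings read as integers in base 3, with $a=b=0$ for the empty word. Let $\iota$ be 0 for the empty word and 1 otherwise. Appending a letter $l$ changes each of $a$ and $b$ by an integer affine map. It therefore multiplies the vector

$$
(1,a,b,a^2,ab,b^2,\iota)
$$

by an integer matrix. The quantity $2(a-b)^2+1-2\iota$ is a linear form in this vector. It is negative if $w$ is a match and positive otherwise.

After scaling by positive rationals we obtain rational matrices $M_l$, a rational linear form $\psi$, and vectors $y_w\in\mathbb Q^7$ with

$$
y_{wl}=M_ly_w,\qquad\|y_w\|_\infty\le\tfrac12,\qquad0<|\psi(y_w)|\le\tfrac12,
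$$

such that $\psi(y_w)<0$ exactly when $w$ is a match.

*Step 2: equations for derivatives.* Divide $(1/16,1/4)$ into $k$ equal intervals $\alpha_1(U),\dots,\alpha_k(U)$, and let $\alpha_0(U)=(-1/4,-1/16)$, with all the $\alpha_l$ admissible. For measurable functions $q_1,\dots,q_8$ on $U$, write $q=(q_1,\dots,q_7)$ and consider the a.e. equations

$$
q_i(t)=q_i(t/4)\qquad(i=1,\dots,8),\tag{3.2}
$$

$$
q(\alpha_0(t))=y_\emptyset,\qquad q(\alpha_l(t))=M_lq(t/4)\quad(l\ge1),\qquad q_8(t/4)=1-\psi(q(t/4)).\tag{3.3}
$$

Almost every $t\in(0,1)$ can be written uniquely as $4^{-n}\alpha_l(t')$ with $n\ge-1$, $l\ge1$ and $t'\in U$. Define a word $w(t)$ recursively by $w(t)=w(t')\,l$, with $w(t)$ empty for $t<0$. Every branch of $t\mapsto t'$ maps affinely onto $U$, so the points of $(0,1)$ whose first $n$ iterates are positive have measure $2^{-n}$. Hence the recursion terminates a.e. Moreover each word occurs on a set of positive measure.

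By induction on the length of $w(t)$, the unique solution of (3.2) and (3.3) is

$$
q(t)=y_{w(t)},\qquad q_8(t)=1-\psi(y_{w(t)}).
$$

If there is no match then $|q_i|<1$ a.e. for all $i$. If there is a match then $q_8>1$ on a set of positive measure.

*Step 3: integration.* Take unknowns $F_0$ and $F_i^\pm$ ($i=1,\dots,8$), with the relations

$$
F_i^\pm(t)\equiv4F_i^\pm(t/4),\qquad F_i^+(t/4)+F_i^-(t/4)\equiv2F_0(t/4).\tag{3.4}
$$

Each scalar equation in (3.3) has the form $\sum_h c_hq_{i_h}(\beta_h(t))=c_0$, with rational coefficients and admissible maps $\beta_h$ of slopes $b_h$. For each one we add the relation

$$
\sum_h(c_h/b_h)\,(F_{i_h}^+-F_0)(\beta_h(t))\equiv2c_0F_0(t/2).\tag{3.5}
$$

Suppose nondecreasing functions satisfy these relations, with $F_0\equiv\sigma t$. Then (3.4) gives $F_i^++F_i^-\equiv2\sigma t$. If $\sigma=0$, all the functions are constant. If $\sigma>0$, the $F_i^\pm$ are Lipschitz with derivatives $\sigma(1\pm q_i)$, where $|q_i|\le1$ and (3.2) and (3.3) hold. This is impossible if there is a match. If there is no match, then $F_0=t$ and the primitives of $1\pm q_i$ satisfy the relations, and they are bounded and strictly increasing.

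*Step 4: reduction to the form (3.1).* Replace each relation $F(t)\equiv4F(t/4)$ by

$$
G(t)\equiv F(t/2)+F(t/2),\qquad F(t)\equiv G(t/2)+G(t/2),
$$

with a new unknown $G$. In each remaining relation, clear denominators, move negative terms across, and add $2F_0(t/2)$ to both sides. Each side is now a sum of at least two terms $F_h\circ\beta_h$, repetitions allowed. Equate both sides to one new unknown.

Finally, suppose an equation $F\equiv\sum_{h=1}^LF_h\circ\beta_h$ has $L\ge3$ terms. Choose a rational $r>1$ with every $\beta_h[-r,r]\subset U$, and replace the equation by

$$
G(t)\equiv\sum_{h<L}F_h(\beta_h(rt)),\qquad F(t)\equiv G(t/r)+F_L(\beta_L(t)),
$$

with $G$ new. Repeating this gives a closed system.

Its solutions restrict to solutions of (3.4) and (3.5), and each such solution extends. Up to constants, the new unknowns are nonempty sums of old ones composed with admissible maps. They are therefore constant, or bounded and strictly increasing, whenever the old ones are. □

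## 4. Polygonal sets

We now associate a network with an arbitrary system. Define

$$
\omega(t)=\begin{cases}t/2&(0<t<2),\\ t-\lfloor t\rfloor&\text{otherwise},\end{cases}\qquad
\rho(t)=\begin{cases}\omega(t)&(|t|<4),\\ 2&(4<|t|<5),\\ -1&(5<|t|<6).\end{cases}
$$

The strips of direction 1 are $V_0,\dots,V_n$, with interval $U$, and $R_0,\dots,R_3$, with interval $(-6,6)$. There are four kinds of cell.

*Checking cells.* A *ruler of type* $\tau\in\{0,1,2,3\}$ is a strip $K$ of direction $k\in\{2,3\}$ with interval $(-20,20)$. Whenever we introduce a ruler we also introduce a new *companion* strip $K'$, of direction $k'=5-k$ and with the same interval. We add a checking cell on $R_\tau,K,K'$, with

$$
E_c=\{\rho(s_1)>\omega(s_{k'})\}.
$$

*Graph cells.* The graph cell with data $(I,\gamma,\tau)$ consists of the strip $I$, a new ruler of direction 2 and type $\tau+1$, and a new ruler of direction 3 and type $\tau$. It has $E_c=\{\gamma(s_1)+s_2>0\}$. We use five graph cells, with data

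$$
(V_0,t,0),\quad(R_2,\rho,0),\quad(R_3,\rho+t,0),\quad(R_0,\rho,2),\quad(R_1,\rho+t,2).
$$

*Copy cells and sum cells.* For each equation (3.1), choose a rational $r\in(1,2)$ with $\alpha[-r,r]$ and $\beta[-r,r]$ contained in $U$. Introduce a strip $G$ of direction 2 with interval $(-2r,2r)$, a strip $H$ of direction 3 with interval $(-r,r)$, and new rulers $K_2,K_3$ of type 0 and directions 2, 3. Add two copy cells and one sum cell:

$$
\begin{aligned}
&(V_j,G,K_3),&&E_c=\{s_1>\alpha(-s_2/2)\},\\
&(V_k,K_2,H),&&E_c=\{s_1>\beta(s_3)\},\\
&(V_i,G,H),&&E_c=\{s_1>s_3\}.
\end{aligned}
$$

In each of these three cells, the two coordinates appearing in $E_c$ range independently over their whole intervals.

**Lemma 4.1.** *The network has a placement, which can be computed. If the system is closed then every strip is two-sided.*

**Proof.** Regard each cell as an edge joining its strips of directions 2 and 3, labelled by its strip of direction 1. The resulting graph is a disjoint union of paths. A graph cell gives a path with labels $R_{\tau+1},I,R_\tau$, and an equation gives a path with labels $R_0,V_j,V_i,V_k,R_0$. On no path does a label occur in both an odd and an even position.

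Take as independent variables the $n_I$ for the strips of direction 1 and for the first strip of each path. The cell equations express the other $n_I$ as integer linear forms in these variables. Suppose strips $J,J'$ lie at distance $d\ge1$ on one path. Then $n_J-(-1)^dn_{J'}$ is an alternating sum of $d$ label variables, with no cancellation. So $n_J-n_{J'}$ is a nonzero form when $d$ is even. When $d$ is odd and $I$ has direction 1, the form $n_I+n_J+n_{J'}$ is nonzero unless $d=1$ and $I$ is the label. Strips on different paths involve different initial variables.

A placement is thus any integer point at which finitely many nonzero linear forms do not vanish, and one can be found by search.

In a checking cell, on any line of the ruler or its companion, the coordinate $s_1$ covers $(0,6)$ or $(-6,0)$. The pieces where $\rho=2$ and $\rho=-1$ make both strips two-sided. In a graph cell $|\gamma|\le8$, and $s_2$ covers $(-14,14)$ for each $s_1$. This deals with $V_0$ and the $R_\tau$. The copy cells make $G$ and $H$ two-sided, by the choice of $r$. A sum cell makes $V_i$ two-sided, since $r>1$. □

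The next lemma is the key to the construction.

**Lemma 4.2.** *Suppose a multiplier respects the checking cell $c$ of a ruler $K$ of type $\tau$. Then $\lambda_K$ is affine, and its slope is*

$$
\theta_\tau=\lambda_{R_\tau}(3+t)-\lambda_{R_\tau}(2+t)\qquad(\text{a.e. }t\in(0,1)).\tag{4.1}
$$

*If in addition $\lambda_{R_\tau}$ is constant then $\Lambda_c=0$.*

**Proof.** We first observe that a locally integrable function $p$ of period 1 satisfying

$$
p(2t)=a\,p(3t)+b\,p(4t)\quad\text{a.e.}\tag{4.2}
$$

is constant. Indeed, the Fourier coefficients at frequency $2n$ give $\hat p(n)=a\hat p(2n/3)+b\hat p(n/2)$, where $\hat p$ is zero at nonintegers. By induction on $|n|$, we get $\hat p(n)=0$ for $n\neq0$.

Write $u=s_1$, $v=s_{k'}$, $f=\lambda_{R_\tau}$, $g=\lambda_{K'}$ and $h(t)=-\lambda_K(-t)$, so that $\Lambda_c=f(u)+g(v)-h(u+v)$. For $0<t<1$, the set $\omega^{-1}(t)$ consists of $2t$ and the points $l+t$ with $l\in\mathbb Z\setminus\{0,1\}$. Each pair of these branches traces a segment across which $\rho(u)-\omega(v)$ changes sign, as long as $|u|<4$. Along it $u$, $v$ and $u+v$ all increase. By Lemma 2.2, for almost every $t\in(0,1)$,

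$$
f(u)+g(v)=h(u+v)\quad\text{if }u,v\in\omega^{-1}(t),\ |u|<4,\ |v|<20,\ |u+v|<20.\tag{4.3}
$$

Let $d(\zeta)=h(\zeta+1)-h(\zeta)$ on $(-20,19)$, and consider integers $n$ with $n+2t$ in this interval. Subtracting (4.3) for $u=2+t$ from (4.3) for $u=3+t$, with $v=n-2+t$, gives

$$
d(n+2t)=f(3+t)-f(2+t)\qquad(n\ge-18,\ n\ne2,3).
$$

Using instead $u=-2+t$ and $u=-1+t$, with $v=n+2+t$, gives

$$
d(n+2t)=f(-1+t)-f(-2+t)\qquad(n\le17,\ n\ne-2,-1).
$$

The two ranges cover all $n$, and both contain 0. Hence $d$ is the restriction of a function of period 1. The first subtraction with $v=2t$ gives $d(2+3t)=f(3+t)-f(2+t)$, so $d(2t)=d(3t)$. By (4.2), $d$ is a constant $\theta_\tau$, and (4.1) holds.

It follows that $p(\zeta)=h(\zeta)-\theta_\tau\zeta$ has period 1. The alternating sum of the four equations (4.3) with $u,v\in\{2t,2+t\}$ is

$$
h(4t)-2h(2+3t)+h(4+2t)=0.
$$

The linear terms cancel, leaving $p(2t)=2p(3t)-p(4t)$. So $p$ is constant, and $\lambda_K$ is affine with slope $\theta_\tau$.

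If $f$ is constant then so is $h$, and $\Lambda_c$ depends only on $v$. Each line on which $v$ is constant meets both $E_c$ and $W_c\setminus E_c$ in positive length, so $\Lambda_c=0$. □

Subtracting $\theta_0t$ from every $\lambda_I(t)$ changes no $\Lambda_c$. We may therefore *normalize* so that $\theta_0=0$, and then $\lambda_K$ is constant for each ruler of type 0.

**Lemma 4.3.** *Suppose a normalized multiplier respects all checking cells and graph cells. Then $\lambda_{V_0}\equiv\sigma t$ for some $\sigma\ge0$. If $\sigma=0$ then $\Lambda_c=0$ for all these cells.*

**Proof.** In the graph cell with data $(I,\gamma,\tau)$, Lemma 4.2 gives

$$
\Lambda_c\equiv\lambda_I(s_1)-\theta_\tau s_1+(\theta_{\tau+1}-\theta_\tau)s_2.
$$

For almost every $s_1$, the affine function $s_2\mapsto\Lambda_c$ is nonpositive below $-\gamma(s_1)$ and nonnegative above it. Hence $\theta_{\tau+1}\ge\theta_\tau$, and

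$$
\lambda_I\equiv(\theta_{\tau+1}-\theta_\tau)\gamma+\theta_\tau t,\qquad\Lambda_c=(\theta_{\tau+1}-\theta_\tau)(\gamma(s_1)+s_2).
$$

The first claim follows with $\sigma=\theta_1$. If $\sigma=0$ then $\lambda_{R_2}$ and $\lambda_{R_3}$ are constant, so $\theta_2=\theta_3=0$ by (4.1). Then $\lambda_{R_0}$ and $\lambda_{R_1}$ are constant too. The last display and Lemma 4.2 give the second claim. □

In the other direction, we can build multipliers from arbitrary functions.

**Lemma 4.4.** *Suppose $F_0,\dots,F_n$ are bounded and measurable on $U$, with $F_0=\sigma t$, and a constant $\kappa$ is given for each equation. Then there is a bounded multiplier for which $\Lambda_c$ equals $\sigma(\rho(s_1)-\omega(s_{k'}))$ in checking cells, $\sigma(\gamma(s_1)+s_2)$ in graph cells,*

$$
F_j(s_1)-F_j(\alpha(-s_2/2))\quad\text{and}\quad F_k(s_1)-F_k(\beta(s_3))
$$

*in the two copy cells of an equation, and*

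$$
F_i(s_1)-F_j\big(\alpha(\tfrac12(s_1+s_3))\big)-F_k(\beta(s_3))-\kappa\tag{4.4}
$$

*in its sum cell.*

**Proof.** Set

$$
\begin{gathered}
\lambda_{V_i}=F_i,\qquad\lambda_{R_0}=\lambda_{R_2}=\sigma\rho,\qquad\lambda_{R_1}=\lambda_{R_3}=\sigma(\rho+t),\\
\lambda_G(t)=-F_j(\alpha(-t/2)),\qquad\lambda_H=-F_k\circ\beta-\kappa.
\end{gathered}
$$

Give the ruler $K_2$ of each equation the constant value $\kappa$. Give the other rulers of even type the value 0, and those of odd type the value $\sigma t$. For each companion put $\lambda_{K'}(t)=-\sigma\omega(t)-\lambda_K(-t)$. The formulae follow from $s_1+s_2+s_3=0$. □

**Theorem 4.5.** *If a system has a strict solution then its network has a bounded strict certificate. If a closed system has only trivial solutions then its network has only trivial certificates.*

**Proof.** Given a strict solution, we may add a constant to $F_0$ so that $F_0=\sigma t$ with $\sigma>0$. Apply Lemma 4.4, taking $\kappa$ to be the constant in (3.1). In checking, graph and copy cells, $\Lambda_c$ has the required strict sign a.e. In a sum cell, (4.4) becomes

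$$
\Big[F_j(\alpha(s_1))-F_j\big(\alpha(\tfrac12(s_1+s_3))\big)\Big]+\Big[F_k(\beta(s_1))-F_k(\beta(s_3))\Big],
$$

and both brackets have the sign of $s_1-s_3$.

Now suppose the system is closed. Let $\lambda$ be a normalized certificate and put $F_i=\lambda_{V_i}$. Lemma 2.2, applied in the three cells of an equation, gives

$$
\lambda_G(-2t)\equiv-F_j(\alpha(t)),\qquad\lambda_H(t)\equiv-F_k(\beta(t)),\qquad F_i(t)+\lambda_G(-2t)+\lambda_H(t)=0.\tag{4.5}
$$

The first two relations hold on $(-r,r)$ and the third on $U$. Thus (3.1) holds.

Since $\Lambda_c$ vanishes along the edge of the first copy cell, it equals $F_j(s_1)-F_j(\alpha(-s_2/2))$ in that cell. The sign condition then shows that $F_j\circ\alpha$ is nondecreasing on its Lebesgue points in $(-r,r)$. The same holds for $F_k\circ\beta$. So every left side $F_i$ agrees a.e. with a nondecreasing function. By closedness and Lemma 4.3, the $F_i$ form a solution.

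If this solution is trivial then $\sigma=0$, so $\Lambda_c=0$ in checking and graph cells. In copy and sum cells $\Lambda_c$ is constant by (4.5), and the sign conditions force the constant to be zero. □

## 5. Facial reduction

We can now prove the main result.

**Theorem 5.1.** *Fix $m\ge3$ pairwise independent rational linear forms on the plane. From an instance of Post's problem one can compute polygonal sets $E\subset W$, with $W\setminus E$ of positive area and every member of $D(E)$ vanishing off $W$, such that the following hold.*

(i) *If there is no match then $E$ is additive, so $D(E)=\{\chi_E\}$.*

(ii) *If there is a match then there exist $\eta>0$ and $\hat x\in D(E)$ with $\eta\le\hat x\le1-\eta$ on $W$. In particular $E$ is not a set of uniqueness.*

**Proof.** Suppose first that $m=3$. Form the system of Proposition 3.2, its network, and a realization $(E,W)$, using Lemma 4.1. If there is no match, Theorem 4.5 and Proposition 2.4(i) give (i).

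If there is a match, Theorem 4.5, Lemma 4.1 and Proposition 2.4(ii) give a function $z$, vanishing off $W$, with zero X-rays and $1\le\varepsilon z\le M$ on $W$ for some $M$. Take $\eta=1/(M+1)$ and $\hat x=\chi_E-\eta z$, and apply Lemma 2.1.

Further directions are added one at a time. Let $v\in\Pi\cap\mathbb Z^3$ span the kernel of the next form, so that no coordinate of $v$ is zero. Adjoin to the current network a disjoint copy in which each $E_c$ is replaced by $W_c\setminus E_c$. Place the copy of a strip $I$ at $n_I+Lv_{j(I)}$. For a triple containing both old and new strips, the sum of the positions is $\pm Lv_j$, for some $j$, plus a number independent of $L$. So a large, computable integer $L$ gives a placement.

A bounded strict certificate $\lambda$ extends by $-\lambda$ on the copy, which preserves (i). In case (ii) we replace $z$ by $z-z(\cdot-NLv)$. This has zero X-rays in the new direction as well as the old ones, and it satisfies the same bounds on the new $W$. □

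**Corollary 5.2.** *Fix $m\ge3$ rational directions. No algorithm, given polygonal sets $E\subset S$, performs any one of the following tasks:*

(i) *deciding whether $E$ is a set of uniqueness;*

(ii) *deciding whether $E$ is additive;*

(iii) *deciding whether* (XP) *has a feasible point with $0<x<1$ a.e. on $S$;*

(iv) *deciding whether a given rational triangle lies in $S_0$, up to a null set;*

(v) *computing the area of $S_0$ to within a given positive rational tolerance.*

*Moreover the polygonal sets of uniqueness are not recursively enumerable.*

**Proof.** Take $S=W$ in Theorem 5.1. Then $S_0=W\setminus E$ if there is no match, while $S_0$ and $S_1$ are null if there is one. Each task would distinguish the two cases. For the last claim, the instances with a match are recursively enumerable, so those without one are not. □

We turn to the length of the reduction process. Suppose every feasible point of (XP) agrees with $\chi_E$ off a set $Z\subset S$. If a ridge sum satisfies $\varepsilon\Lambda\ge0$ a.e. on $Z$, then by (2.1) we may replace $Z$ by $Z\cap\{\Lambda=0\}$. We call this a *reduction step*. It is the step of [4]: a multiplier exposes a face of the current face. With $n$ scalar constraints, $n$ steps would suffice to reach the smallest face.

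**Theorem 5.3.** *For any three rational directions there are polygonal sets $E\subset S$ such that $E$ is a set of uniqueness, but no finite sequence of reduction steps leads from $S$ to a null set. In particular $E$ is not additive.*

**Proof.** Let $(E,W)$ realize the network of the system

$$
\begin{aligned}
F_2(t)&\equiv F_1(t/2)+F_1(t/12),\\
F_2(t)&\equiv F_1(t/2)+F_0(t/2),\\
F_2(t)&\equiv F_1(t/2)+F_0(t/4),
\end{aligned}
$$

and take $S=W$. This system is not closed, but Lemma 4.1 still provides a placement.

Let $x\in D(E)$. Suppose that, in each sum cell, $x=\chi_E$ outside $Q_a=\{|s_1|\le a,\ |s_3|\le a\}$. This holds vacuously for $a=2$. Apply Lemma 4.4 with $F_0=0$, every $\kappa=0$, and

$$
F_1(t)=\operatorname{sign}(t)\,(|t|-a/12)_+,\qquad F_2(t)=F_1(t/2).
$$

The resulting multiplier respects every cell other than the sum cells. On $Q_a$ in each sum cell,

$$
\Lambda_c=F_1(s_1/2)-F_1((s_1+s_3)/4),
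$$

which also satisfies the sign condition. Off the line $s_1=s_3$ it vanishes only when $|s_1|\le a/6$ and $|s_1+s_3|\le a/3$, and hence only within $Q_{a/2}$. By (2.1) we may replace $a$ by $a/2$. Repeating this shows that $x=\chi_E$ on the sum cells.

Now Lemma 4.4 with all $F_i=t$ gives a multiplier with the correct strict sign a.e. in every other cell. So $x=\chi_E$ by (2.1), and $E$ is a set of uniqueness.

Call $Z$ *large* if it contains all checking and graph cells, and a neighbourhood of the origin in each copy cell and sum cell. Suppose $\varepsilon\Lambda\ge0$ on a large set $Z$, and normalize the multiplier. Then Lemmas 4.2 and 4.3 apply, and Lemma 2.2 gives (4.5) near $t=0$. So the three equations hold near 0 with $F_i=\lambda_{V_i}$ and $F_0\equiv\sigma t$.

The last two equations force $\sigma=0$. The first two then show that $F_1$ is constant near 0, and hence so are $F_2$ and every $\lambda_G$ and $\lambda_H$. Therefore $\Lambda_c$ is constant near the origin of each copy cell and sum cell, and the constant is zero by the sign conditions. It vanishes on all other cells by Lemma 4.3. Thus $Z\cap\{\Lambda=0\}$ is again large. Since $S$ is large and large sets have positive area, the result follows. □

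## 6. Examples in entropy estimation and approximation

In this section $m=3$, and $E\subset W$ are the sets of Theorem 5.1.

**Example.** Let $S=W$ and let $\phi(u)=u\log u+(1-u)\log(1-u)$ be the Fermi–Dirac entropy. The dual of (XP), over integrable multipliers, is

$$
(\text{XP}^*)\qquad\sup_{f\in Y}\ \int_W\big(\chi_E\Lambda-\log(1+e^{\Lambda})\big)\;=\;-\inf_{f\in Y}\int_W\log\big(1+e^{-Tf}\big).
$$

*The dual problem has a solution if and only if there is a match. Hence dual attainment is undecidable.*

**Proof.** If there is no match, large multiples of a strict certificate show that the infimum is 0. It is not attained, because the integrand is positive.

If there is a match, the integrand dominates $(Tf)_-$, so (2.3) gives a minimizing sequence bounded in $Y$. By Komlós's theorem [14], a bounded sequence in $L_1$ has a subsequence whose Cesàro means converge a.e. to an integrable function. Convexity and Fatou's lemma show that this limit is a minimizer. □

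**Example.** The upper bound on $x$ can be traded for one more dimension. This gives the setting of the constrained approximation problem in [15], on the positive cone of $L_p$ with $1\le p<\infty$. Let

$$
S=W\times(0,2),\qquad P=\big(E\times(0,1)\big)\cup\big((W\setminus E)\times(1,2)\big).
$$

Call $0\le y\in L_p(S)$ feasible if it has the same integrals as $\chi_P$ over almost all vertical lines, and over almost all horizontal lines in the three given directions. Let $S_0$ be the largest set on which every feasible $y$ vanishes.

*The set $S_0$ is null if there is a match, and equals $S\setminus P$ otherwise. Hence, for these four X-rays of a polyhedral set, it is undecidable whether a strictly positive feasible function exists.*

**Proof.** For feasible $y$, put $x(s)=\int_0^1y(s,\zeta)\,d\zeta$. The vertical constraint gives $\int_1^2y(s,\zeta)\,d\zeta=1-x(s)$ on $W$, so $0\le x\le1$. The horizontal constraints then give $x\in D(E)$.

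If there is no match then $x=\chi_E$, so $y$ vanishes off $P$. Since $\chi_P$ is feasible, $S_0=S\setminus P$. If there is a match, the function equal to $\hat x$ on $W\times(0,1)$ and to $1-\hat x$ on $W\times(1,2)$ is feasible and strictly positive. □
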